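# Counting Facilities: The Complexity of Capacity Planning with Two or Three Technologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A national battery recycling industry will need many identical facilities, but it can choose among only a few technologies. Brun and Sun (2024) exploit this by counting facilities instead of listing them, which gives a planning model whose size is logarithmic in the number of facilities. We ask whether the solution time can be made polynomial in this size. We settle the question when each planning period has an output requirement that recycling must meet. With three technologies the model is NP-hard, even with one zone, one scenario, constant costs and yields, and any fixed discount rate. With two technologies, we give an exact algorithm that takes $O(L^{10}\log 2a)$ arithmetic operations, where $L$ is the number of planning periods and $a$ is the smaller facility output. This bound does not depend on the size of the market. Two technologies become NP-hard if yields change with battery chemistry over time. These results also classify multi-period capacity expansion with a fixed number of plant sizes, a classical problem for which the earlier exact algorithms known to us are pseudopolynomial.

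## 1 Introduction

Plans for recycling electric vehicle batteries call for a great many facilities, drawn from a short menu. The BattOpt model of Brun and Sun (2024) offers three technologies: pyrometallurgical, hydrometallurgical, and direct recycling. It sizes every facility in every planning period, subject to the rule that the total capacity of a technology never falls.

Brun and Sun prove that identical facilities with concave costs can be filled one at a time. One count and one remainder therefore describe all facilities of a technology. On their largest single-zone instance, this reformulation reduces 18,735 capacity variables to 96.

The number of facilities then enters the model only through the digits of its data. This suggests a question: *for a fixed number of technologies, can the reformulated model be solved exactly in time polynomial in its encoding length?* Their finite convergence theorem gives no such bound. Their stochastic experiments do not slow down as the market grows, but they attribute this to a relative stopping tolerance. There is some reason for optimism, since knapsack and bin packing are both polynomial for any fixed number of item types.

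Our contributions are as follows.

1. **Modeling:**
   - We identify a class of instances in which operations reduce to one output requirement per period. What remains is a choice of nondecreasing facility counts.
2. **Complexity:**
   - We prove that the answer is no for three technologies unless P = NP, already within this class.
   - We prove the same for two technologies whose yields vary over time.
3. **Algorithmic design:**
   - We give a polynomial algorithm for two technologies with constant yields, for arbitrary facility outputs, costs, and period weights. Three is therefore the exact threshold within the class.

Nothing in the resulting problem is specific to batteries. It arises whenever a growing requirement is met with indivisible plants that stay in service.

Section 2 reviews related work. Section 3 presents the model and the hardness results, Section 4 develops the algorithm, and Section 5 concludes. All proofs are in the appendix.

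## 2 Literature Review

### 2.1 Capacity Expansion and Lot Sizing

Luss (1982) surveys capacity expansion. The closest work to ours is that of Saniee (1995), who formulates expansion at one location as a time-dependent knapsack problem and solves it in pseudopolynomial time. The related incremental knapsack problem, with individually listed items, is strongly NP-hard (Bienstock et al. 2013) and has a polynomial-time approximation scheme (Aouad and Segev 2020).

Lot sizing is NP-hard with arbitrary capacities (Florian et al. 1980) and polynomial with one constant capacity (Florian and Klein 1971). Kulkarni and Bansal (2022) give polynomial algorithms for a fixed number of modules, each used at most once per period. Mehiri et al. (2026) explain many such results by showing that cumulative production lies in a polynomial-size grid, generated forward or backward from periods with zero inventory.

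In our setting, one period may add exponentially many facilities. We retain the idea of working forward and backward from tight periods. However, we apply it at many scales of tightness, and we enumerate only relative positions.

### 2.2 Integer Programs with Few Item Types

Two-variable integer programs are polynomially solvable by methods related to Euclid's algorithm (Hirschberg and Wong 1976, Kannan 1980, Scarf 1981). Our exchange vectors come from this tradition. Lenstra (1983) proves polynomiality for any fixed number of variables. Bin packing with binary-encoded multiplicities is polynomial for two item types (McCormick et al. 2001) and for any fixed number (Goemans and Rothvoss 2020).

Koutecký and Zink (2020) show that scheduling on uniformly related machines is NP-hard with six job types. Like theirs, our three-technology reduction stores the hard instance in the right-hand sides and packs several equations into the digits of one. Our reduction for changing yields adapts an idea of Lagarias (1985) and Eisenbrand and Rothvoß (2009), who encode hard problems in the fractional parts of multiples of one integer.

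To our knowledge, neither polynomiality for two plant sizes nor hardness for any fixed number of sizes was previously known for the expansion problem.

## 3 Facility Planning Model

### 3.1 The Count Model

We recall the single-zone case of BattOpt. Years $t=1,\dots,T$ are grouped into consecutive planning periods $\mathcal T_1,\dots,\mathcal T_L$. Costs in year $t$ have weight $\theta^{t-1}$, for a rational $\theta\in(0,1]$. Up to $N$ facilities of each technology $j=1,\dots,J$ may be built. A facility of capacity $y\in[0,u]$ costs $f_j(y)$ per year, where $f_j$ is concave and nondecreasing and $f_j(0)=0$. The limit $f_j(0+)$ is its fixed charge.

In the reformulation, which Brun and Sun label (PMI), the total capacity $Y_{l,j}$ consists of an integer number of full facilities and one facility of any size. It must be nondecreasing in $l$. In each year and at each node of a scenario tree, technology $j$ processes at most $Y_{l,j}$ units of retired batteries. Unprocessed batteries are stored at no cost. Demand for cathode powder is met by recycling, cathode production, purchases, or an initially empty inventory, and recycled material may be sold. The objective is expected discounted cost.

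**Assumption 1.**

1. There is one chemistry, and its powder is the only material. Powder demands are integers, and the annual output $a_j$ of a full facility is a positive integer.
2. The sale price $\pi\ge0$ and the processing costs are constant. Let $m_j$ be the margin from processing one unit with technology $j$ and selling the output. The net cost $c_j=f_j(u)-m_ju$ is rational and satisfies $0<c_j\le f_j(0+)$.
3. A unit of powder costs at least $\pi+\Pi$ to buy or produce, and at least $\Pi$ to store for a year.
4. If $D$ is the largest demand, then $N\ge D$ and at least $JDu$ units of batteries retire each year.

The second condition says that sales pay for the size-dependent part of a facility, but not for all of it. It holds, for example, for pure fixed charges with no sales revenue or processing costs. For large $\Pi$, the third condition makes recycling responsible for all demand.

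Let $w_l=\sum_{t\in\mathcal T_l}\theta^{t-1}$, and let $D_l$ be the largest demand at any node in the first $l$ planning periods. The *facility count problem* is

$$
\min\ \sum_{l=1}^L w_l\,c^Ty_l\quad\text{s.t.}\quad a^Ty_l\ge D_l,\quad y_l\ge y_{l-1},\quad y_l\in\mathbb Z^J\quad(l=1,\dots,L),\tag{FC}
$$

where $y_0=0$. In general, (FC) allows any positive rational weights and any integers $0=D_0\le D_1\le\dots\le D_L$, all encoded in binary. A feasible solution is a *plan*. Its *additions* are $x_l=y_l-y_{l-1}$, and its *surpluses* are $s_l=a^Ty_l-D_l$.

**Proposition 1.** *Suppose Assumption 1 holds with $\Pi\,\theta^{T-1}\underline p>c_1D_L\sum_l w_l$, where $\underline p$ is the smallest node probability. Then the optimal value of (PMI) is that of (FC) plus $\pi$ times the expected discounted demand. An optimal plan $y$ gives optimal capacities $Y=uy$.*

Every instance of (FC) with $w_l=\theta^{l-1}$ arises in this way, with data of polynomial length. Take one scenario, one-year planning periods, $u=\max_j a_j$, $f_j=c_j$ on $(0,u]$, and no sales revenue or processing costs.

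### 3.2 Model Properties

For fixed $J$, problem (FC) is a shortest path problem with $(N+1)^J$ states per period. It is thus polynomial in the size of the original formulation, which lists every facility. By Lenstra's theorem, it is polynomial in its own size if $L$ is also fixed, or if counts may decrease. Neither conclusion extends to nondecreasing counts over an arbitrary horizon.

**Theorem 1.** *Fix a rational $\theta\in(0,1]$. Problem (FC) is NP-hard for $J=3$ and $w_l=\theta^{l-1}$. Hence (PMI) is NP-hard with three technologies, one zone, one scenario, and constant costs and yields.*

To leading order, the outputs in the reduction are proportional to $M$, $M+1$, and $2M+1$. A facility of the third technology can then stand in for one of each of the others. Every increase in the requirement can be met exactly in two essentially different ways. The lower digits make these choices compete for a common budget.

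### 3.3 Modeling Extension: Changing Chemistries

Yields in BattOpt depend on battery chemistry, which shifts over the horizon. Consider the instances described after Proposition 1, but let each year demand the powder of its own chemistry, recovered from batteries of that chemistry. The proof of Proposition 1 applies unchanged once purchases and inventories are summed over chemistries. It gives (FC) with a separate positive integer output vector in each period.

**Theorem 2.** *Fix a rational $\theta\in(0,1]$. If outputs may depend on the period, then (FC) is NP-hard for $J=2$ and $w_l=\theta^{l-1}$.*

## 4 Algorithmic Approach

We now take $J=2$ with constant outputs $a_1\ge a_2$. Classical algorithms cut the horizon at periods with zero surplus, but an optimal plan may have no such period. We instead cut wherever the surplus is below a remainder of Euclid's algorithm. The successive remainders give nested partitions of the horizon. We show that, up to translation, their parts define only polynomially many subproblems.

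### 4.1 Exchange Vectors

Set $g_0=(1,0)$, $g_1=(0,1)$, and

$$
r_k=a^Tg_k,\qquad g_{k+1}=g_{k-1}-\lfloor r_{k-1}/r_k\rfloor\,g_k .
$$

Stop at the first index $\kappa$ with $r_\kappa=0$ or $c^Tg_\kappa\le0$. Let $g_k^+$ and $g_k^-$ be the positive and negative parts of $g_k$, and let $n_k=g_k^++g_k^-$. Vector inequalities are componentwise. We use the following standard properties.

- We have $2\le\kappa=O(\log 2a_2)$ and $r_0\ge r_1>\dots>r_\kappa\ge0$.
- The vectors $g_{k-1},g_k$ form a basis of $\mathbb Z^2$, with entries at most $a_1$ in absolute value.
- Allowing zeros, $g_k$ has signs $(+,-)$ for even $k$ and $(-,+)$ for odd $k$. Hence $n_1\le n_2\le\dots\le n_\kappa$, and both entries of $n_2$ are positive.

For $k<\kappa$, subtracting $g_k$ from a count vector saves money and consumes $r_k$ units of surplus.

Call $v\in\mathbb Z^2_+$ *$k$-thin* if $v_j<2L\,n_{k,j}$ for some $j\in\{1,2\}$. The next lemma is a form of the best approximation property of continued fractions.

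**Lemma 1.** *For $1\le k\le\kappa$ and any integer $\alpha$, at most $4L$ vectors $v$ are $k$-thin and satisfy $\alpha\le a^Tv<\alpha+r_{k-1}$. They can be listed with $O(L)$ arithmetic operations.*

### 4.2 Structure of an Optimal Plan

Write $\infty$ for $(\infty,\infty)$, and set $x_{L+1}=\infty$.

**Lemma 2.** *Some optimal plan has the following properties.*

*(a) Every surplus is less than $r_0$.*

*(b) For some $j^*$, we have $x_{l,j^*}<n_{\kappa,j^*}$ for all $l\le L$.*

*(c) Suppose $1\le k<\kappa$, $1\le l<l'\le L+1$, and $s_l,\dots,s_{l'-1}\ge r_k$. Then $x_l\ge g_k^+$ and $x_{l'}\ge g_k^-$ do not both hold.*

Fix such a plan. For $0\le k<\kappa$, make the following definitions.

- An index $l\in\{0,\dots,L\}$ is a *$k$-anchor* if $s_l<r_k$. Thus $0$ is always an anchor.
- An index $l\in\{1,\dots,L+1\}$ is a *$k$-jump* if $x_l\ge L\,n_{k+1}$. Thus $L+1$ is always a jump.
- A *$k$-run* is a maximal interval $[p,q]$ of periods with no $k$-anchor, and with no $k$-jump among $p+1,\dots,q$.

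The $k$-anchors and $k$-runs are the *$k$-pieces*, and they partition $\{0,\dots,L\}$. Lowering $k$ adds anchors and jumps, so it refines the partition. By Lemma 2(a), every $0$-piece is an anchor. We also declare $[1,L]$ to be the only $\kappa$-run.

Each piece $P$ receives a lower corner $\mathrm{lo}(P)$, an upper corner $\mathrm{hi}(P)$, and one or two *references*. An anchor $l$ is its own reference, and both its corners are $y_l$. A $k$-run $[p,q]$ of length $\ell=q-p+1$ follows the table below. The $\kappa$-run is given type IV.

| Type | $k$-jumps among $p,\ q+1$ | References | $\mathrm{lo}(P)$ | $\mathrm{hi}(P)$ |
|---|---|---|---|---|
| I | neither | $p-1,\ q+1$ | $y_{p-1}$ | $y_{q+1}$ |
| II | only $q+1$, with $q<L$ | $p-1$ | $y_{p-1}$ | $y_{p-1}+\ell n_{k+1}$ |
| III | only $p$ | $q+1$ | $y_{q+1}-\ell n_{k+1}$ | $y_{q+1}$ |
| IV | only $q+1$, with $q=L$ | $p-1$ | $y_{p-1}$ | $\infty$ |

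A *block* is a tuple $B=(p,q,v,h)$. A *schedule* for $B$ is an integer sequence $0\le z_p\le\dots\le z_q\le v$ with $h+a^Tz_l\ge D_l$ for each $l$. Its cost is $\sum_{l=p}^q w_lc^Tz_l$. Let $\sigma(P)$ be the smallest surplus of a reference of $P$, and define

$$
B(P)=\bigl(p,\ q,\ \mathrm{hi}(P)-\mathrm{lo}(P),\ a^T\mathrm{lo}(P)-\sigma(P)\bigr).
$$

An anchor $l$ gives the *point block* $(l,l,0,D_l)$.

The blocks of the runs can be anticipated without knowing the plan. For $1\le k<\kappa$, let $\mathcal B_k$ contain the following blocks for all $1\le p\le q\le L$, where $q<L$ in forms I–III:

- **I.** $(p,q,v,\max\{D_{p-1},D_{q+1}-a^Tv\})$, for every $(k+1)$-thin $v$ with $|a^Tv-D_{q+1}+D_{p-1}|<r_k$;
- **II.** $(p,q,\ell n_{k+1},D_{p-1})$;
- **III.** $(p,q,\ell n_{k+1},D_{q+1}-\ell a^Tn_{k+1})$;
- **IV.** $(p,L,\infty,D_{p-1})$.

Set $\mathcal B_0=\emptyset$ and $\mathcal B_\kappa=\{(1,L,\infty,0)\}$. The schedules for this last block are exactly the plans.

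**Lemma 3.** *For $1\le k\le\kappa$, every $k$-run $P$ has one of the four types, and $B(P)\in\mathcal B_k$. If $k<\kappa$, its references are $k$-anchors.*

### 4.3 Dynamic Program

We solve each block by placing blocks of the previous level inside it. For $B=(p,q,v,h)\in\mathcal B_k$ and $l\in[p,q]$, define the candidate positions

$$
\mathcal C_l=\{z\in\mathbb Z^2:\ 0\le z\le v,\ \ 0\le h+a^Tz-D_l<r_{k-1},\ \ z\text{ or }v-z\text{ is }k\text{-thin}\}.
$$

Also set $\mathcal C_{p-1}=\{0\}$ and $\mathcal C_{q+1}=\{v\}$, taking the latter to be empty if $v=\infty$.

A *tile* of $B$ consists of a block $B'=(p',q',v',h')$ and an offset $d\in\mathbb Z^2_+$ with

$$
[p',q']\subseteq[p,q],\qquad d+v'\le v,\qquad h+a^Td\ge h',\tag{1}
$$

such that one of the following holds:

- $B'$ is the point block of a period $l$, and $d\in\mathcal C_l$;
- $B'\in\mathcal B_{k-1}$, and $d\in\mathcal C_{p'-1}$ or $d+v'\in\mathcal C_{q'+1}$.

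The cost of the tile is $c^Td\sum_{l=p'}^{q'}w_l$. In the second case we add $F_{k-1}(B')$, the value computed for $B'$ at the previous level. A *tiling* is a sequence of tiles whose intervals partition $[p,q]$ in order, such that $d+v'$ for each tile is at most the offset of the next. Its cost is the sum of the tile costs.

**Lemma 4.** *Let $P$ be a $k$-run with $1\le k\le\kappa$. The pairs $(B(P'),\ \mathrm{lo}(P')-\mathrm{lo}(P))$, over the $(k-1)$-pieces $P'\subseteq P$, form a tiling of $B(P)$.*

> **Algorithm 1: Two-Technology Planning**
>
> 1. Compute $g_k$, $r_k$, and $\mathcal B_k$ for all $k\le\kappa$. Set $k\leftarrow1$.
> 2. For each $B\in\mathcal B_k$, list its tiles and find a cheapest tiling by a shortest path computation. Record its cost $F_k(B)$, which is infinite if no tiling exists.
> 3. If $k<\kappa$, set $k\leftarrow k+1$ and go to 2.
> 4. Expand the recorded tiling of $(1,L,\infty,0)$ recursively, and return the resulting plan.

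**Theorem 3.** *For $J=2$, Algorithm 1 returns an optimal plan for (FC). It uses $O(L^{10}\log 2a_2)$ arithmetic operations, including integer divisions, on numbers of polynomial length.*

The case $J=1$ is solved by rounding up, and Theorem 1 extends to $J>3$ by duplicating a technology. This completes the classification.

**Corollary 1.** *Unless P = NP, problem (FC) with fixed $J$ is solvable in polynomial time if and only if $J\le2$.*

## 5 Conclusion

Counting identical facilities always makes the planning model small, but it does not always make the model easy. Under output requirements and constant yields, two technologies can be planned exactly in a number of operations that is independent of the market size. A third technology, or yields that change over time, makes the problem NP-hard. In both cases the difficulty comes from the rule that capacity never falls.

The results have limits. The reductions use large numbers, so they do not conflict with the good performance of BattOpt at a fixed relative tolerance. We have neither optimized the exponent of Algorithm 1 nor implemented it. The algorithm also relies on Assumption 1. We leave open the two-technology case with constant yields in which purchases, inventory, or partly built facilities are economical.

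## A Appendix

Section A.1 proves the results on the model, and Section A.2 proves those on the algorithm. Both reductions start from Subset Sum, which is NP-complete (Karp 1972). Given positive integers $b_1\ge\dots\ge b_n$ and an integer $0\le b\le\sum_i b_i$, it asks whether some subset of the $b_i$ sums to $b$.

### A.1 Proofs of Model Results

**Proposition 1.** *Under the stated conditions, (PMI) is equivalent to (FC) up to an additive constant.*

*Proof.* Let $Z_0$ be $\pi$ times the expected discounted demand, and let $Z^*$ be the optimal value of (FC). Building $D_L$ facilities of technology 1 at once shows that $Z^*\le c_1D_L\sum_l w_l$.

An optimal plan has all entries at most $D_L$, since truncating them at $D_L$ preserves feasibility. Running its facilities at full size and selling the excess is therefore feasible for (PMI), at cost $Z_0+Z^*$.

Conversely, take any solution of (PMI). At a node in year $t\in\mathcal T_l$, let $d_t$ be the demand, $A_t$ the powder bought or produced, and $I_t$ the closing inventory. Sales equal recycled output plus $A_t+I_{t-1}-I_t-d_t$. Also $m_j\ge0$, because $c_j\le f_j(0+)\le f_j(u)$. The operating cost at the node is thus at least

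$$
\pi d_t-\sum_j m_jY_{l,j}+\Pi(A_t+I_t)+\pi(I_t-I_{t-1}).
$$

The last term has a nonnegative expected discounted sum, since $I_0=0$ and $\theta\le1$.

The function $f_j(y)-m_jy$ is concave on $(0,u]$ and at least $c_j$ at both ends, so it is at least $c_j$ throughout. With the nondecreasing counts $y_{l,j}=\lceil Y_{l,j}/u\rceil$, the total cost is therefore at least

$$
Z_0+\sum_l w_lc^Ty_l+\Pi\sum_t\theta^{t-1}\,\mathbb E[A_t+I_t].
$$

If $y$ is a plan, this is at least $Z_0+Z^*$. If not, monotonicity and integrality give a node where demand exceeds recycled output by at least one. There $A_t+I_{t-1}\ge1$, so the last term alone exceeds $Z^*$. ∎

**Theorem 1.** *Problem (FC) is NP-hard for $J=3$ and $w_l=\theta^{l-1}$.*

*Proof.* Let $L=2n$ and $W_l=\sum_{t=l}^Lw_t$. Set

$$
\lambda=\frac{\theta^{2L}b_n}{L(L+1)b_1},\qquad V_l=W_l+\lambda,
$$

and, for $i=1,\dots,n$,

$$
e_{2i-1}=\frac{b_iV_{2i}}{w_{2i-1}},\qquad e_{2i}=\frac{b_iV_{2i-1}}{w_{2i-1}},\qquad C_i=\frac{b_iV_{2i-1}V_{2i}}{w_{2i-1}}.
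$$

Scaling the Subset Sum instance does not change $\lambda$, so we may assume that every $e_l$ is an integer and at least 2. These numbers satisfy

$$
e_{2i}-e_{2i-1}=b_i,\qquad V_le_l=C_{\lceil l/2\rceil},\qquad C_1>\dots>C_n,\qquad \lambda\sum_l e_l\le C_n.\tag{2}
$$

The first two identities are immediate. For the third property, $\theta V_l=W_{l+1}+\theta^L+\theta\lambda\ge V_{l+1}$, so $V_l/w_l$ is nonincreasing. Moreover, $V_l$ is strictly decreasing and $b_i$ is nonincreasing. For the fourth, $e_l\le(L+1)b_1\theta^{-L}$, so $\lambda\sum_l e_l\le\theta^Lb_n\le C_n$.

Next define

$$
G=b+\sum_i e_{2i-1},\qquad K=\sum_iC_i-\lambda G,\qquad M=\max_l e_l,\qquad Q_l=\sum_{t\le l}(M+1)(2M+1-e_t).
$$

By (2), $0<G\le\sum_l e_l$ and $K\ge0$. Let $H$ be the smallest integer greater than $Q_L+G+K\theta^{-L}$, and let $\bar a=(M,\,M+1,\,2M+1)$. The instance of (FC) is

$$
a=H^2\bar a+(H-1,\,0,\,H),\qquad c=H\bar a+(1,0,0),\qquad D_l=H^2Q_l+H(M+1)\lfloor l/2\rfloor-G .
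$$

The requirements are positive and increasing, and all data have polynomial length. We claim that a plan of cost at most $H\sum_lw_lQ_l+K$ exists if and only if the Subset Sum instance is solvable. First suppose that such a plan exists.

*Step 1: the leading digits are tight.* If $\bar a^Ty_l<Q_l$, then $y_{l,1}+y_{l,3}<Q_L$, and

$$
a^Ty_l\le H^2(Q_l-1)+HQ_L<H^2Q_l-G\le D_l,
$$

which is infeasible. So $\bar a^Ty_l\ge Q_l$ for all $l$. The cost of the plan is $H\sum_lw_l\bar a^Ty_l+\sum_lW_lx_{l,1}$, and $Hw_l>K$ for every $l$. Therefore

$$
\bar a^Ty_l=Q_l\ \text{ for all }l,\qquad \sum_lW_lx_{l,1}\le K.\tag{3}
$$

*Step 2: each period makes a binary choice.* By (3),

$$
M(x_{l,1}+x_{l,3})+(M+1)(x_{l,2}+x_{l,3})=(M+1)(2M+1-e_l).
$$

Since $M$ and $M+1$ are coprime, there is an integer $\beta_l\ge0$ with

$$
x_{l,1}+x_{l,3}=\beta_l(M+1),\qquad x_{l,2}+x_{l,3}=2M+1-e_l-\beta_lM.
$$

As $e_l\ge2$, we have $\beta_l\le1$. If $\beta_l=0$, then $x_{l,1}=0$. If $\beta_l=1$, then $x_{l,3}\le M+1-e_l$, so $x_{l,1}\ge e_l$. Let $S=\{l:\beta_l=1\}$.

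*Step 3: the choices solve Subset Sum.* The surplus in period $l$ is

$$
s_l=H(M+1)\bigl(|S\cap[1,l]|-\lfloor l/2\rfloor\bigr)+G-y_{l,1}.\tag{4}
$$

Since $G<H$, feasibility gives $|S\cap[1,l]|\ge\lfloor l/2\rfloor$. So $|S|\ge n$, and the $i$-th smallest element of $S$ is at most $2i$ for $i\le n$. By (2), the $n$ smallest elements contribute at least $\sum_iC_i$ to $\sum_{l\in S}V_le_l$. Equality requires one element in each pair $\{2i-1,2i\}$.

If $|S|>n$, then

$$
\sum_lW_lx_{l,1}\ge\sum_{l\in S}(V_l-\lambda)e_l\ge\sum_iC_i+C_n-\lambda\sum_le_l\ge\sum_iC_i>K,
$$

which contradicts (3). Hence $|S|=n$, and (4) gives $y_{L,1}\le G$. Then

$$
K\ge\sum_lW_lx_{l,1}=\sum_{l\in S}V_lx_{l,1}-\lambda y_{L,1}\ge\sum_iC_i-\lambda G=K.
$$

Equality holds throughout. So $S$ has one element in each pair, $x_{l,1}=e_l$ on $S$, and $\sum_{l\in S}e_l=G$. By (2), this says that $\sum_{i:\,2i\in S}b_i=b$.

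Conversely, given a solution of Subset Sum, let $S$ contain $2i$ for each selected $i$ and $2i-1$ for each other $i$. Put $x_l=(e_l,\,0,\,M+1-e_l)$ for $l\in S$, and $x_l=(0,\,2M+1-e_l,\,0)$ otherwise. Then $\bar a^Ty_l=Q_l$ and $y_{l,1}\le y_{L,1}=G$, so (4) shows that $y$ is a plan. Its cost is exactly $H\sum_lw_lQ_l+K$.

The statement about (PMI) follows from Proposition 1. ∎

**Theorem 2.** *With period-dependent outputs, (FC) is NP-hard for $J=2$ and $w_l=\theta^{l-1}$.*

*Proof.* Write Subset Sum as a system over $z\in\mathbb Z^n$ with the inequalities $z_i\ge0$, $-z_i\ge-1$, and $\pm\sum_ib_iz_i\ge\pm b$. Label them $A_l^Tz\ge\rho_l$ for $l=2,\dots,L$, where $L=2n+3$. With $S=\sum_ib_i$, we have $\|A_l\|_1\le S$ and $|\rho_l|\le S$.

Let $R$ be the smallest integer greater than $8SL(S+1)\theta^{-L}$. Put $\tau=L(S+1)/R$ and $\delta=\tau\theta^{-L}$, so that $\delta<1/(8S)$. Define

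$$
\alpha_l=\sum_iA_{l,i}R^{-i},\qquad\beta_l=\frac{\rho_l-1/2}{R},\qquad\Psi(\nu)=\sum_{l=2}^Lw_l\,\{\alpha_l\nu-\beta_l\},
$$

where braces denote the fractional part. Congruences below are modulo 1.

Suppose $z$ solves the system, and take $\nu=\sum_iz_iR^{i-1}<R^n$. Then $\nu R^{-i}\equiv z_i/R+\varepsilon_i$ with $0\le\varepsilon_i\le2/R^2$. Hence

$$
\alpha_l\nu-\beta_l\equiv\frac{A_l^Tz-\rho_l+1/2}{R}+A_l^T\varepsilon .
$$

Here $A_l^Tz-\rho_l\in\{0,1\}$ and $|A_l^T\varepsilon|\le1/(2R)$. The right side lies in $[0,2/R]$, so $\Psi(\nu)\le\tau$.

Conversely, suppose $\Psi(\nu)\le\tau$ for an integer $\nu$. Every fractional part in $\Psi$ is then at most $\delta$. The rows $z_i\ge0$ give $\nu R^{-i}\equiv\xi_i$ with $|\xi_i|\le\delta$. With $\xi_0=0$, each $z_i=R\xi_i-\xi_{i-1}$ is an integer. The number $A_l^T\xi-\beta_l$ is less than $1/4$ in absolute value and is congruent to a number in $[0,\delta]$, so it is nonnegative. Thus $A_l^Tz\ge\rho_l-1/2-S\delta>\rho_l-1$, and $z$ solves the system.

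We now build the planning instance. Technology 2 has cost 1 and output 1 in every period. Technology 1 has output $\hat a_1=L$ in period 1. For $l\ge2$, its output is the number $\hat a_l\in(0,1]$ congruent to $\alpha_l$. Its cost is $c_1=\sum_lw_l\hat a_l/\sum_lw_l$, which is at least 1. The requirements are $D_l=l(L+2)R^n+\beta_l$, with $\beta_1=0$. Multiplying outputs and requirements by $2R^n$ makes them integers, so we may work with the unscaled values.

After period 1, any addition of technology 1 can be replaced by technology 2 without losing output or raising cost. We may therefore assume $y_{l,1}=\nu$ for all $l$. Then $y_{l,2}\ge\lceil D_l-\hat a_l\nu\rceil$. By the choice of $c_1$, the terms linear in $\nu$ cancel, and the cost is at least $\sum_lw_lD_l+\Psi(\nu)$.

For $0\le\nu<R^n$, these ceilings are nonnegative and nondecreasing in $l$, so the bound is attained. The optimal value is thus at most $\sum_lw_lD_l+\tau$ exactly when Subset Sum is solvable. ∎

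### A.2 Proofs of Algorithmic Results

**Lemma 1.** *The strip $\alpha\le a^Tv<\alpha+r_{k-1}$ contains at most $4L$ vectors that are $k$-thin, and they can be listed with $O(L)$ operations.*

*Proof.* Since $g_{k-1},g_k$ is a basis, the integer points of the strip are

$$
v(t)=t\,g_k+\left\lceil\frac{\alpha-tr_k}{r_{k-1}}\right\rceil g_{k-1},\qquad t\in\mathbb Z.
$$

Each difference $v(t+1)-v(t)$ equals $g_k-\mu g_{k-1}$ for some $\mu\ge0$. The vectors $g_k$ and $-g_{k-1}$ have the same sign pattern. So $v_j(t)$ is monotone in $t$, with steps of size at least $n_{k,j}$. For each $j$, at most $2L$ values of $t$ satisfy $0\le v_j(t)<2Ln_{k,j}$, and none do if $n_{k,j}=0$.

If $n_{k,j}>0$, then $n_{k-1,j}\le n_{k,j}$. Dropping the ceiling changes $v_j(t)$ by at most $n_{k,j}$ and leaves an affine function whose slope is at least $n_{k,j}$ in absolute value. Inverting this function gives $O(L)$ consecutive values of $t$ to test. ∎

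**Lemma 2.** *Some optimal plan satisfies (a), (b), and (c).*

*Proof.* By the stopping rule, some $g\in\{g_\kappa,-g_\kappa\}$ has $a^Tg\ge0$ and $c^Tg\le0$. It has exactly one negative entry, say in coordinate $j^*$. Optimal plans exist because all costs and weights are positive. Choose one with $y_{L,j^*}$ as small as possible.

(a) Suppose $l$ is the first period with $s_l\ge r_0=a_1$. Then $s_l>s_{l-1}$ and $D_l\ge D_{l-1}$, so $x_l\ne0$. Removing one newly added facility from $y_l$ alone gives a cheaper plan.

(b) If $x_{l,j^*}\ge n_{\kappa,j^*}$, add $g$ to $y_l,\dots,y_L$. The result is a plan that costs no more and has smaller $y_{L,j^*}$.

(c) If both inequalities hold, subtract $g_k$ from $y_l,\dots,y_{l'-1}$. The changed additions $x_l-g_k$ and $x_{l'}+g_k$ are nonnegative, and the changed surpluses fall by $r_k$. The result is a plan, and it is cheaper because $c^Tg_k>0$. ∎

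**Lemma 3.** *Every $k$-run has one of the four types, its references are anchors, and its block lies in $\mathcal B_k$.*

*Proof.* The case $k=\kappa$ holds by definition. Let $k<\kappa$ and $P=[p,q]$. At a $k$-jump the addition is at least $n_k$. By Lemma 2(c), $p$ and $q+1$ cannot both be jumps, so $P$ has one of the four types. By maximality, $p-1$ is an anchor if $p$ is not a jump, and $q+1$ is an anchor if it is not a jump.

Substituting the definition of $\sigma(P)$ gives the value of $h$ listed for each form. This settles types II, III, and IV.

For type I, put $v=y_{q+1}-y_{p-1}$. Then

$$
|a^Tv-D_{q+1}+D_{p-1}|=|s_{q+1}-s_{p-1}|<r_k.
$$

It remains to show that $v$, a sum of at most $L$ additions, is $(k+1)$-thin. If $k=\kappa-1$, this follows from Lemma 2(b).

Let $k\le\kappa-2$, and call $l$ *$j$-large* if $x_{l,j}\ge n_{k+1,j}$. For a $k$-run of any type,

$$
\text{no two distinct indices of }[p,q+1]\text{ are respectively 1-large and 2-large.}\tag{5}
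$$

Indeed, $g_k$ and $g_{k+1}$ have opposite sign patterns, both are bounded in absolute value by $n_{k+1}$, and all surpluses in the run are at least $r_k>r_{k+1}$. Lemma 2(c) therefore excludes one order of the two indices through $g_k$, and the other order through $g_{k+1}$.

If, for some $j$, no index of $[p,q+1]$ is $j$-large, then $v_j<Ln_{k+1,j}$. Otherwise, by (5), exactly one index is large in either sense. In type I this index is not a jump, so its addition is less than $Ln_{k+1,j}$ in some coordinate $j$. Every other addition is less than $n_{k+1,j}$ in that coordinate. Hence $v_j<2Ln_{k+1,j}$. ∎

**Lemma 4.** *The $(k-1)$-pieces inside a $k$-run $P$ give a tiling of $B(P)$.*

*Proof.* Write $B(P)=(p,q,v,h)$, and call the $(k-1)$-pieces inside $P$ its *children*. Their intervals partition $[p,q]$. We check the remaining conditions in four steps.

*Step 1: consecutive pieces are ordered.* Let $P'$ and $P''$ be any consecutive $(k-1)$-pieces in $\{0,\dots,L\}$, with $P''$ starting at $l$. We claim that $\mathrm{hi}(P')\le\mathrm{lo}(P'')$.

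If $l$ is not a $(k-1)$-jump, at least one of the two pieces is an anchor. If both are, the claim reads $y_{l-1}\le y_l$. If only one is, the table gives equality.

If $l$ is a $(k-1)$-jump, then $P'$ is an anchor or has type II, and $P''$ is an anchor or has type III. Let $\ell'$ and $\ell''$ be their lengths, counting an anchor as 0. Since $\ell'+\ell''\le L$ and $x_l\ge Ln_k$,

$$
\mathrm{hi}(P')\le y_{l-1}+\ell'n_k\le y_l-\ell''n_k\le\mathrm{lo}(P'').
$$

*Step 2: the children lie between the corners of $P$.* By Step 1, it suffices to consider the first and last children.

We begin with the upper corner. There is nothing to prove in type IV. In types I and III, $q+1$ is a $(k-1)$-anchor, and Step 1 bounds the last child by $y_{q+1}=\mathrm{hi}(P)$.

In type II there is a $k$-jump at $q+1\le L$. Lemma 2(b) then forces $k\le\kappa-2$, and (5) gives $x_l\le n_{k+1}$ for $l\in[p,q]$. Since $q+1$ is also a $(k-1)$-jump, the last child is a run $[p',q]$ of type II or the anchor $q$. In the latter case put $p'=q+1$. Its upper corner is

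$$
y_{p'-1}+(q-p'+1)n_k\le y_{p-1}+(q-p+1)n_{k+1}=\mathrm{hi}(P).
$$

For the lower corner in types I, II, and IV, apply Step 1 to the $(k-1)$-anchor $p-1$. In type III, Lemma 2(b) and (5) give $x_l\le n_{k+1}$ for $l\in[p+1,q+1]$. The first child is a run $[p,q']$ of type III or the anchor $p$, in which case put $q'=p-1$. Its lower corner is

$$
y_{q'+1}-(q'-p+1)n_k\ge y_{q+1}-(q-p+1)n_{k+1}=\mathrm{lo}(P).
$$

Thus every child has an offset $d\ge0$ with $d+v'\le v$.

*Step 3: the last inequality of (1) holds.* For a child $P'$, we have $h+a^Td-h'=\sigma(P')-\sigma(P)$. Every $k$-jump is a $(k-1)$-jump, and $L+1$ is always a jump. So each reference of $P'$ is either a reference of $P$ or a period in $[p,q]$.

A reference of $P$ has surplus at least $\sigma(P)$ by definition. A period $l\in[p,q]$ has $s_l\ge r_k>\sigma(P)$ if $k<\kappa$, and $s_l\ge0=\sigma(P)$ if $k=\kappa$. Hence $\sigma(P')\ge\sigma(P)$.

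*Step 4: the offsets are candidates.* Each child has a corner $y_l$ at one of its references $l$. It suffices to show that $z=y_l-\mathrm{lo}(P)$ lies in $\mathcal C_l$. If $l=p-1$, then $z=0$, and if $l=q+1$, then $z=v$.

Otherwise $l$ is a $(k-1)$-anchor in $[p,q]$. Step 2 gives $0\le z\le v$, and Step 3 gives

$$
h+a^Tz-D_l=s_l-\sigma(P)\in[0,r_{k-1}).
$$

If $k=\kappa$, then $z=y_l$ is $\kappa$-thin by Lemma 2(b). If $k<\kappa$, Lemma 2(c) leaves two possibilities.

- No $i\in[p,l]$ has $x_i\ge g_k^+$. Then $p$ is not a $k$-jump, so $z=x_p+\dots+x_l$. Each term is less than $n_{k,j}$ in the coordinate $j$ that supports $g_k^+$. Thus $z$ is $k$-thin.
- No $i\in[l+1,q+1]$ has $x_i\ge g_k^-$. Then $q+1$ is not a $k$-jump, so $v-z=x_{l+1}+\dots+x_{q+1}$. In the same way, $v-z$ is $k$-thin.

In both cases $z\in\mathcal C_l$. ∎

**Theorem 3.** *Algorithm 1 returns an optimal plan using $O(L^{10}\log 2a_2)$ operations on numbers of polynomial length.*

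*Proof.* We first show, by induction on $k$, that a finite value $F_k(B)$ is the cost of a schedule for $B$. For each tile in the recorded tiling, translate its schedule by its offset, using the zero schedule for a point block. By (1), the translated vectors lie between $0$ and $v$ and meet the requirements. The ordering of the tiles makes their concatenation nondecreasing, and its cost is that of the tiling. In particular, a finite $F_\kappa(1,L,\infty,0)$ is the cost of the returned plan.

Next let $y$ be the optimal plan of Lemma 2. We claim that every $k$-run $P$ satisfies

$$
F_k(B(P))\le\sum_{l\in P}w_l\,c^T\bigl(y_l-\mathrm{lo}(P)\bigr).
$$

Use the tiling of Lemma 4. The tile of a child $P'$ costs at most $\sum_{l\in P'}w_lc^T(y_l-\mathrm{lo}(P))$. This is immediate if $P'$ is an anchor, and it follows by induction if $P'$ is a run. For $k=1$ all children are anchors, which starts the induction. Summing over the children proves the claim. Applied to the $\kappa$-run, it shows that the returned plan is optimal.

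It remains to count operations. By Lemma 1, $\mathcal B_k$ has $O(L)$ blocks per interval and $O(L^3)$ blocks in all, and each set $\mathcal C_l$ has at most $8L$ elements. A block therefore has $O(L^2)$ tiles per subinterval. So $O(L^3)$ tiles end at a given period, and $O(L^3)$ start at the next. The acyclic graph joining compatible consecutive tiles has $O(L^7)$ arcs. Over all blocks and levels, the work is $O(L^{10}\kappa)$.

Finally, all finite block data and offsets are bounded by a polynomial in $L$, $a_1$, and $D_L$. Every finite recorded value is the cost of a schedule. All numbers therefore have polynomial length. ∎
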